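# The Cost of DTMC Model Checking by Path Abstraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Path abstraction solves a discrete-time Markov chain (DTMC) piece by piece, along any sequence of possibly overlapping sets of states. Hartmanns and Modderman ask what this costs, and whether combining it with state elimination avoids the blowup of the latter. We answer both questions in a model that contains all such combinations: each step solves a local linear system and substitutes previously derived transition distributions into one another.

Let the DTMC have $n$ states and directed treewidth $k$, and let every local system have at most $k/\mathrm{polylog}\,n$ unknowns. Even if these systems are solved for free, the substitutions take $\Omega(k^3/\log^9 n)$ multiplications, and every in-place computation passes through a DTMC with $\Omega(k^2/\log n)$ transitions. There are DTMCs of bounded degree with $k=\Omega(n)$.

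Next, let the transition graph be symmetric with maximum degree $\Delta$, let there be at most two absorbing states, and charge local systems as dense systems. Then one order of plain state elimination is within a factor $O(\Delta\log^{13}n)$ of the best time in the model and within $O(\log^4n)$ of the best in-place memory. The degree cannot be dropped: on a symmetric family of unbounded degree, a combination of the two methods takes time $O(n^{9/5})$, while every elimination order takes $\Omega(n^{11/5})$.

## 1 Introduction

This paper is about the cost of computing exact reachability probabilities of a DTMC by local transformations. *State elimination* [4, 7] removes one state at a time and connects its predecessors to its successors. It can turn a sparse DTMC into a dense one. *Path abstraction* [1] treats a whole set of states at once. It solves a linear system on that set and replaces the paths crossing the set by transitions.

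Hartmanns and Modderman [8] proved that path abstraction may be applied along any sequence of sets. The sets may overlap and need not follow the strongly connected components (SCCs). This suggests a scalable method: choose many small sets, and choose them so that the DTMC stays sparse. The complexity of path abstraction and the benefit of combining it with state elimination are left open in [8, Sec. 7].

The known lower bounds for state elimination do not settle these questions. They concern an *order* in which each state is removed once and for all. Path abstraction can bypass a state for some predecessors and keep it for others, and it can return to that state any number of times.

*Our contribution.* In Sec. 3 we define *abstraction programs*. They include every interleaving of the two methods, and they may also store and reuse all intermediate results. In Sec. 4 we prove two lower bounds that apply to each individual DTMC, in terms of its directed treewidth $k$. Suppose that no local system has more than $k/\mathrm{polylog}\,n$ unknowns. Then, up to polylogarithmic factors:

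- every in-place computation holds $k^2$ transitions at some moment (Theorem 1);
- every program performs $k^3$ multiplications outside its local solver (Theorem 2, Corollary 1).

It is stated in [8, 9] that path abstraction never increases the number of transitions. This is not so (Example 2), and Theorem 1 shows that no choice of small sets prevents the increase. The correctness theorems of [8, 9] are unaffected.

In Sec. 5 we charge local systems as dense systems and compare the two methods. On every symmetric DTMC of bounded degree with at most two absorbing states, the best state elimination order is optimal among all programs up to a polylogarithmic factor (Theorem 3). With unbounded degree, adding path abstraction can save a polynomial factor (Theorem 4).

*Related approaches.* Lower bounds for elimination orders are due to George [5] and to Hoffman, Martin and Rose [10] for grids, and to Lipton, Rose and Tarjan [15] for graphs without small separators. Agrawal, Klein and Ravi [2] showed that nested dissection is nearly optimal *among orders* when the degree is bounded. The upper bound in Theorem 3 follows this line of analysis; what is new is the class of competitors. Row operations on dense matrices were studied by Klyuyev and Kokovkin-Shcherbak [12].

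Our graph-theoretic tools come from [11, 13, 17]. Sampling a small, highly connected structure from a multicommodity flow is an idea used by Grohe and Marx [6]. The doubling argument for Theorem 1 is in the spirit of pebbling trade-offs [14]. Solvers that do not work by substitution, such as Wiedemann's exact algorithm [18] and approximate Laplacian solvers [3], lie outside our model.

## 2 Background

We write $[c]=\{1,\dots,c\}$. All constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

### 2.1 Discrete-Time Markov Chains

Throughout, $M$ is a DTMC with state space $S$, initial state $a$, and set of non-absorbing states $K$. We assume that $a\in K$, that every state is reachable from $a$, and that every state can reach an absorbing state. Let $n=|S|$ and $\lambda=\lceil\log_2n\rceil$. Let $G$ be the underlying digraph restricted to $K$, and let $G[V]$ be its subgraph induced by $V$.

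As in [8], a *path* is a word $z\in S^+$ with probability $\mathbf P(z)>0$. It is *trivial* if it has one letter. If $y$ ends in the first state of $z$, then $y\star z$ is the path obtained by joining them at that state. The task is to compute the probability of reaching each absorbing state from $a$.

### 2.2 Well-Linked Sets

**Definition 1.** A set $X\subseteq V\subseteq K$ is *well-linked in $V$* if, for all disjoint $A,B\subseteq X$ of equal size, $G[V]$ contains $|A|$ state-disjoint paths from $A$ to $B$. For $V=K$ we simply say *well-linked*.

The size of a largest well-linked set equals one plus the directed treewidth of $G$, up to a constant factor [11, 17]. We state our bounds in terms of well-linked sets and use only the following facts, which are essentially known [11, 13, 17].

**Lemma 1.**

1. Let $V\subseteq K$, and let $X\subseteq V$ be a smallest set such that every SCC of $G[V\setminus X]$ has at most $|V|/2$ states. Then $X$ is well-linked in $V$.
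2. Let $X$ be well-linked with $|X|=k\ge2$. For every $Z\subseteq S$ with $|Z|<k/4$, one SCC $\beta(Z)$ of $G[K\setminus Z]$ contains more than half of $X$. If $Z\subseteq Z'$ and $|Z'|<k/4$, then $\beta(Z')\subseteq\beta(Z)$.
3. Let $X$ be well-linked in $V$ with $|X|=k\ge8$. For all $s,t\in X$ there is a distribution on simple paths from $s$ to $t$ in $G[V]$ with the following property. If $s$ and $t$ are independent and uniform in $X$, then each state lies on the random path with probability at most $C\lambda/k$. Here $C\ge1$ is an absolute constant.

*Proof (sketch).* Parts 1 and 2 compare disjoint paths with separators. Part 3 uses the minimax theorem. App. A has the full proofs.

## 3 Abstraction Programs

A transition of an abstracted DTMC stands for a set of paths of $M$. We collect these sets by their first state.

**Definition 2.** A *row* with *source* $u\in K$ is a prefix-free set $R$ of nontrivial paths from $u$ whose probabilities sum to 1. Its set of *exits* $\mathrm{Ex}(R)$ consists of the last states of these paths. A path *survives* $R$ if it starts in $u$ and has no prefix in $R$. The *initial row* of $u$ consists of the transitions of $M$ that leave $u$.

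A row represents one transition to each exit $w$. Its probability is the mass of the paths in $R$ that end in $w$.

**Definition 3.** A *step* consists of a row $R$, called its *head*, a nonempty set $U\subseteq K$, and a row $R_r$ with source $r$ for each $r\in U$. These rows are its *operands*, and $|U|$ is its *size*.

The step is *executed* along a path from the source of $R$ as follows. At first the *current row* is $R$. The *current piece* is the part of the path read since the last restart. Whenever the current piece belongs to the current row, let $w$ be its last state. If $w\in U$, the execution restarts at $w$ with current row $R_w$. Otherwise it stops.

The *result* $R'$ is the set of paths at whose end the execution stops. We require that a restart at each $r\in U$ occurs along some path; other states are left out of $U$.

Since absorption is almost sure, $R'$ is a row. Its exits are

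$$\mathrm{Ex}(R')=\Big(\mathrm{Ex}(R)\cup\bigcup_{r\in U}\mathrm{Ex}(R_r)\Big)\setminus U. \tag{1}$$

If a path survives $R'$, then its last piece is a suffix that survives an operand. We use this observation often.

Let $p$, $p_r$ and $p'$ be the transition probabilities represented by $R$, $R_r$ and $R'$. Let $q(r)$ be the expected number of restarts at $r$. The vector $q$ solves a *local system* in $|U|$ unknowns, and

$$p'(w)=p(w)+\sum_{r\in U}q(r)\,p_r(w)\qquad(w\notin U). \tag{2}$$

The *products* of the step are the triples $(u,r,w)$ where $u$ is the source of $R$, $r\in U$, and $w\in\mathrm{Ex}(R_r)\setminus U$. They are the nonzero multiplications in (2). Every step has at least one.

**Definition 4.** A *program* is a sequence of steps whose operands are initial rows or results of earlier steps. It *solves* $M$ if one of its rows has source $a$ and only absorbing exits. Its *work* is its total number of products.

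An *in-place run* is a program organised as a sequence $M_0,\dots,M_T$ of collections of rows, where $M_0$ consists of the initial rows. To obtain $M_{t+1}$, each row of $M_t$ is kept, discarded, or replaced by the result of a step that has this row as its head and all its operands in $M_t$. The number of *transitions* of $M_t$ is $\sum_{R\in M_t}|\mathrm{Ex}(R)|$.

Work does not include solving the local systems or choosing the steps.

**Example 1.** Path abstraction over $S_1\subseteq K$ discards the rows of the interior states of $S_1$. For each entry state $s$, it performs the step whose head is the row of $s$ and whose set $U$ consists of the states reached from $s$ by nontrivial paths inside $S_1$. If there are none, the row is kept. Equation (2) then corresponds to the numerical recipe of [8, Sec. 5].

Eliminating a state $v\ne a$ performs a step with $U=\{v\}$ for each other predecessor of $v$, and discards the row of $v$. Removing a self-loop at $v$ is a step with $U=\{v\}$ whose head is the row of $v$. Hence every interleaving of these operations is an in-place run, also if unreachable states are pruned along the way.

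**Example 2.** Let $S_1$ consist of $j$ entry states and one interior state. Each entry state leads to the interior state, which leads to $j$ states outside $S_1$. Abstracting over $S_1$ replaces these $2j$ transitions by $j^2$ transitions.

## 4 Lower Bounds

### 4.1 The Number of Transitions

The increase in Example 2 might be blamed on a poor choice of $S_1$. Our first result covers all choices of small sets, and runs of any length.

**Theorem 1.** Let $M$ have a well-linked set of size $k\ge48\lambda$. In every in-place run that solves $M$ with steps of size at most $k/(48\lambda)$, some $M_t$ has more than $k^2/(768\lambda)$ transitions.

*Proof (sketch).* Call a row active if it lets a path stay forever in some large component $\beta(Z)$. For most of the run, active rows have $\Omega(k)$ exits. If few are present at a time, then we can delete their sources and force the run to repeat almost all of its progress. Nesting this argument $\lambda$ times activates more states than exist. App. B has the full proof.

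Theorem 1 does not depend on how the probabilities of the new transitions are calculated.

### 4.2 The Number of Multiplications

The next bound holds for all programs, in place or not. It locates the products inside a given set $V$, so that bounds for disjoint parts of a DTMC can be added.

**Theorem 2.** There is an absolute constant $\varepsilon\in(0,1)$ with the following property. Let $X$ be well-linked in $V$, and suppose that $h=\varepsilon|X|/\lambda^3$ is at least 1. Consider a program that solves $M$ in at most $n^3$ steps, each with $|U\cap V|\le h$. Then at least $h^3$ of its products lie in $V\times V\times V$.

*Proof (sketch).* Sample $O(\lambda)$ terminals from $X$ and join them pairwise by random paths. If there are few products, then none of them meets three independent paths. We show that the program must then deal with exponentially many subsets of the terminals, each strictly before its supersets. The subsets that one row deals with first are maximal independent sets of a few graphs, and there are too few of those. App. C has the full proof.

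**Corollary 1.** Let $M$ have a well-linked set of size $k\ge\lambda^3/\varepsilon$. Every program that solves $M$ with steps of size at most $\varepsilon k/\lambda^3$ has work at least $\varepsilon^3k^3/\lambda^9$.

*Proof.* A program with more than $n^3$ steps has work more than $n^3\ge k^3$. For any other program, apply Theorem 2 with $V=K$. ∎

**Example 3.** Take a 3-regular expander, turn each edge into two opposite transitions, and attach two absorbing states to $a$. The probabilities may be any positive numbers that form a DTMC. Balanced separators have size $\Omega(n)$, so Lemma 1(1) gives $k=\Omega(n)$. With steps of size at most a small constant times $n/\log^3n$, every program has work $\Omega(n^3/\log^9n)$, and every in-place run reaches $\Omega(n^2/\log n)$ transitions. State elimination in an arbitrary order needs only $O(n^3)$ work and $O(n^2)$ transitions.

Suppose also that the local solver costs $r^\theta$ for $r$ unknowns, where $1\le\theta\le3$. By Corollary 1, every program for this DTMC then costs $\Omega(n^\theta/\log^9n)$, whatever the sizes of its steps. So splitting gains at most a polylogarithmic factor over a single call of that solver.

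## 5 Comparison with State Elimination

We now allow steps of any size and charge their local systems as dense systems, as they are treated in the reference implementation of [8]. Steps may share a system. Sparse state elimination inside a set is still available, through steps of size one.

**Definition 5.** The *time* of a program is its work plus the minimum of $\sum_{A\in\mathcal A}|A|^3$ over all families $\mathcal A$ such that the set $U$ of every step is contained in a member of $\mathcal A$. The *memory* of an in-place run is the maximum of the numbers of transitions of the $M_t$ and the squared sizes of the steps.

An *elimination order* eliminates the states of $K\setminus\{a\}$ one by one and then removes the self-loop at $a$, if there is one. We call $M$ *symmetric* if the reverse of every edge of $G$ is also an edge. This condition concerns only the graph, not the probabilities.

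**Theorem 3.** Let $M$ be symmetric, with $|K|\ge2$ and at most two absorbing states. Let $\Delta$ be the maximum degree of $G$. Then there is an elimination order such that

1. its time is at most $O(\Delta\lambda^{13})$ times that of any program that solves $M$, and
2. its memory is at most $O(\lambda^4)$ times that of any in-place run that solves $M$.

*Proof (sketch).* Use nested dissection with minimum separators. Each separator is well-linked in its own part, so Theorems 1 and 2 apply to it. App. D has the full proof.

Part 1 fails if the dependence on the degree is removed.

**Theorem 4.** There are arbitrarily large symmetric DTMCs with two absorbing states that are solved in time $O(n^{9/5})$ by path abstractions and state eliminations, while every elimination order has work $\Omega(n^{11/5})$.

*Proof (sketch).* Attach many cliques sparsely to a common set of hubs. Abstracting a clique first keeps the number of predecessors of its states small. Eliminating its states directly does not. App. D has the full proof.

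## 6 Conclusion and Future Work

The freedom to abstract along arbitrary small sets does not remove the blowup of state elimination. On DTMCs of large directed treewidth, a program must either solve a local system of nearly that size or pay its cube in multiplications, up to polylogarithmic factors. On symmetric DTMCs with at most two absorbing states, and with dense local solvers, a polynomial gain in time over the best elimination order requires states of large degree. Such a gain does occur.

Two questions remain open. We do not know whether Theorem 3 extends to nonsymmetric DTMCs of bounded degree. Our bounds also concern programs in the sense of Definition 4 only. They do not cover lumping or the introduction of auxiliary states, and the work bound does not cover fast matrix multiplication in (2). It would be interesting to know whether the cubic bound holds for all computations that assemble path sets by unambiguous union, concatenation and iteration.

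## A Proofs of Results of Sec. 2

*Proof (of Lemma 1).*

**Part 1.** Suppose that $A,B\subseteq X$ violate Definition 1. By Menger's theorem, some $Z\subseteq V$ with $|Z|<|A|$ meets all paths from $A$ to $B$ in $G[V]$. The set $(X\setminus A)\cup Z$ is smaller than $X$, so deleting it leaves an SCC with more than $|V|/2$ states. This SCC avoids $Z$. It must meet $X$, and therefore it meets $A$.

In the same way we get a strongly connected set of more than $|V|/2$ states that avoids $Z$ and meets $B$. The two sets intersect. This yields a path from $A$ to $B$ that avoids $Z$, a contradiction.

**Part 2.** Suppose that no SCC of $G[K\setminus Z]$ contains more than half of $X$. List the SCCs in topological order, followed by the states of $Z\cap X$ as singletons. The shortest prefix of this list that contains at least $k/4$ states of $X$ contains fewer than $3k/4$ of them. Every path from the rest of the list to this prefix meets $Z$. By well-linkedness there are at least $k/4$ disjoint such paths, which contradicts $|Z|<k/4$.

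For the second claim, $\beta(Z')$ is strongly connected, avoids $Z$, and intersects $\beta(Z)$.

**Part 3.** Give the states of $V$ nonnegative weights with sum 1. By the minimax theorem, it suffices to show that a lightest path from $s$ to $t$ has average weight $O(\lambda/k)$ over $s,t\in X$. The last state contributes at most $1/k$ on average. Let $d(s,t)$ be the weight of a lightest path without its last state. Then $d$ satisfies the triangle inequality. By well-linkedness, any two disjoint subsets of $X$ of equal size can be matched, in either direction, with total distance at most 1.

Let $\gamma=\lfloor k/8\rfloor$. Draw an arc from $s\in X$ to $t\in X$ if $d(s,t)\le1/\gamma$. Then there is an arc from any $\gamma$-subset of $X$ to any disjoint $\gamma$-subset. Write $N[B]$ for $B$ together with its out-neighbours. If $|B|\ge\gamma$, then $|N[B]|>k-\gamma\ge7\gamma$.

Choose a largest set $B$, possibly empty, with $|B|\le2\gamma$ and $|N[B]|\le2|B|$. By the last inequality, $|B|<\gamma$. By maximality, every nonempty $D\subseteq X\setminus N[B]$ with $|D|\le\gamma$ satisfies $|N[D]\setminus N[B]|>2|D|$. So every state outside $N[B]$ reaches at least $\gamma$ states within $\lambda$ arcs. The same argument applies with the arcs reversed.

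Hence there is a set $X'\subseteq X$ with $|X'|\ge k-4\gamma\ge k/2$, any state of which reaches any other within $2\lambda+1$ arcs. Match $X\setminus X'$ into $X'$, and also from $X'$, each with total distance at most 1. The triangle inequality bounds the average of $d$ by $2/k+(2\lambda+1)/\gamma=O(\lambda/k)$. ∎

## B Proofs of Results of Sec. 4.1

Let $\kappa=k/4$ and $s=\kappa/(12\lambda)\ge1$. Thus all steps have size at most $s$. Lemma 1(2) defines $\beta(Z)$ for $|Z|<\kappa$.

Let $W\subseteq Z$ and $|Z|<\kappa$. A row $R$ *spans* $(W,Z)$ if there is a path $z$ from its source to $\beta(Z)$ such that

- $z$ contains no state of $W$, and
- $z$ and all its extensions inside $\beta(Z)$ survive $R$.

We call $z$ a *witness*. Spanning is preserved when $W$ shrinks. It is also preserved when $Z$ grows to a set $Z'$ with $|Z'|<\kappa$: extend the witness inside $\beta(Z)$ until it reaches $\beta(Z')$.

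A row is *active* if it spans $(\emptyset,Z)$ for some $Z$ with $|Z|\le\kappa/2$. Initial rows are not active, because only trivial paths survive them and $\beta(Z)$ has at least two states. If the head of a step is active, then so is the result, because every path that survives the head survives the result. So in an in-place run, each state's row turns from inactive to active at most once. We then say that the state is *activated*.

**Lemma 2.** Suppose that the result of a step with set $U$ spans $(W,Z)$, and that $|Z\cup U|<\kappa$.

1. Some operand spans $(W,Z\cup U)$.
2. If no operand spans $(W,Z)$, then some operand spans $(Z,Z\cup U)$.

*Proof.* For part 1, extend the witness inside $\beta(Z)$ to $\beta(Z\cup U)$, and execute the step along it. The current piece avoids $W$. Suppose that some extension of this piece inside $\beta(Z\cup U)$ belonged to the current row. It would end outside $U$, so the execution would stop. This contradicts the choice of the witness. Hence the current piece is a witness for the current row.

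For part 2, execute the step along the witness. The current row does not span $(W,Z)$, so some extension of the current piece inside $\beta(Z)$ belongs to it. The execution cannot stop there, so it restarts at a state of $\beta(Z)$. Continue inside $\beta(Z)$ to $\beta(Z\cup U)$ and argue as in part 1. This time the current piece lies entirely in $\beta(Z)$, so it avoids $Z$. ∎

**Lemma 3.** An active row $R$ with $|\mathrm{Ex}(R)|\le\kappa/4$ spans $(\emptyset,\mathrm{Ex}(R))$.

*Proof.* Let $R$ span $(\emptyset,Z)$ with $|Z|\le\kappa/2$. Extend the witness inside $\beta(Z)$ to $\beta(Z\cup\mathrm{Ex}(R))$, which is contained in $\beta(\mathrm{Ex}(R))$. The extended path survives $R$. So do its extensions inside $\beta(\mathrm{Ex}(R))$, since that set contains no exit of $R$. ∎

*Proof (of Theorem 1).* A row with source $a$ and only absorbing exits spans $(\emptyset,\emptyset)$. So there is a first time $t^*\ge1$ at which a row spans $(\emptyset,Z)$ for some $Z$ with $|Z|\le\kappa/4$. By Lemma 3, every active row before time $t^*$ has more than $\kappa/4$ exits. If some $M_t$ with $t<t^*$ has more than $s$ active rows, then it has more than $s\kappa/4=k^2/(768\lambda)$ transitions, and we are done. Assume therefore that each such $M_t$ has at most $s$ active rows.

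*Claim.* Let $j\ge0$ and $t_0\le t_2<t^*$. Suppose that $W$ contains the sources of all active rows of $M_{t_0}$. Suppose also that a row of $M_{t_2}$ spans $(W,Z)$ with $|Z|\le\kappa/2-2sj$. Then at least $2^j$ states are activated at times in $(t_0,t_2]$.

We use induction on $j$. For $j=0$, the spanning row is active and its source is not in $W$. So this source is activated after time $t_0$.

Let $j\ge1$ and $\theta=\kappa/2-2sj$. Let $t_1$ be the first time in $[t_0,t_2]$ at which a row spans $(W,Z_1)$ for some $Z_1$ with $|Z_1|\le\theta+2s$. Such a row is active and its source is outside $W$, so $t_1>t_0$. By induction, at least $2^{j-1}$ states are activated in $(t_0,t_1]$.

Let $W'$ be $W$ together with the sources of the active rows of $M_{t_1}$, and let $Z'=Z\cup W'$. Since $W\subseteq Z$, we have $|Z'|\le\theta+s$. By Lemma 2(1) and the choice of $t_1$, no row of $M_{t_1}$ spans $(W,Z')$. Some row of $M_{t_2}$ does. Let $t\in(t_1,t_2]$ be the first time at which such a row is present.

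That row is the result of a step with some set $U$, and no operand of this step spans $(W,Z')$. By Lemma 2(2), a row of $M_{t-1}$ spans $(Z',Z'\cup U)$, and hence also $(W',Z'\cup U)$. Moreover, $|Z'\cup U|\le\theta+2s$. The induction hypothesis for $t_1$, $t-1$ and $W'$ gives another $2^{j-1}$ activated states. This proves the claim.

By Lemma 2(1), a row of $M_{t^*-1}$ spans $(\emptyset,Z)$ for some $Z$ with

$$|Z|\le\kappa/4+s\le\kappa/2-2s\lambda.$$

Apply the claim with $t_0=0$, $W=\emptyset$ and $j=\lambda$. It gives $2^\lambda\ge n>|K|$ activated states, a contradiction. ∎

## C Proofs of Results of Sec. 4.2

This appendix proves Theorem 2. With $C$ from Lemma 1(3), set

$$k=|X|,\qquad c=120\lambda,\qquad b=12\lambda,\qquad \pi=C\lambda/k,\qquad \varepsilon=1/(2\cdot120^2C).$$

Then $c^2\pi h=1/2$, and $h\ge1$ implies $k\ge8$. Suppose that the program has fewer than $h^3$ products in $V^3$. We order its rows by time of creation, with the initial rows first.

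### C.1 A Random Subgraph

Draw terminals $s_1,\dots,s_c$ independently and uniformly from $X$. Given the terminals, draw independently for each ordered pair $i\ne j$ a path $P_{ij}$ from $s_i$ to $s_j$, as in Lemma 1(3). Paths with pairwise disjoint index pairs are independent. For $Y\subseteq[c]$, let $F(Y)$ be the set of states on the paths $P_{ij}$ with $i,j\in Y$.

**Lemma 4.** With positive probability, all of the following hold.

- (A) The terminals are distinct.
- (B) For every step, there is a set $J\subseteq[c]$ with $|J|\le b$ such that the step's set $U$ is disjoint from $F([c]\setminus J)$.
- (C) No product $(u,r,w)$ has $u$, $r$ and $w$ on three paths, respectively, whose index pairs are pairwise disjoint.

*Proof.* Property (A) fails with probability at most $c^2/(2k)\le c^2\pi/2\le1/4$.

For (B), fix a step. A given path meets $U$ with probability at most $h\pi$. So the probability that some $6\lambda$ paths with pairwise disjoint index pairs all meet $U$ is at most $(c^2h\pi)^{6\lambda}\le n^{-6}$. If this does not happen, take a maximal family of disjoint index pairs whose paths meet $U$, and let $J$ be its union. Summing over the steps, (B) fails with probability at most $n^{-3}\le1/8$.

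Property (C) fails with probability at most $h^3c^6\pi^3=1/8$. ∎

Fix such a sample. For $|Y|\ge2$, property (A) gives every state of $F(Y)$ a successor in $F(Y)$. Only trivial paths survive an initial row. Hence:

> $(*)$ If a path ending in $F(Y)$ survives an initial row, then that row has an exit in $F(Y)$.

**Lemma 5.** Consider a step with set $U$, and let $J$ be as in (B). Let $|Y|\ge b+4$, and suppose that the result has no exit in $F(Y)$.

1. If $U\cap F(Y)=\emptyset$, then no operand has an exit in $F(Y)$.
2. Otherwise there are distinct $w_1,w_2,w_3,w_4\in Y$ with $w_3,w_4\notin J$, a state $r\in U$, and a suffix $z$ of $P_{w_1w_2}\star P_{w_2w_3}$ such that $z\star P_{w_3w_4}$ survives $R_r$.

*Proof.* Part 1 follows from (1).

For part 2, take $r_0\in U$ on a path $P_{w_1w_2}$ with $w_1,w_2\in Y$. Choose distinct $w_3,w_4\in Y\setminus(J\cup\{w_1,w_2\})$. Start the execution at $r_0$ with current row $R_{r_0}$, and follow $P_{w_1w_2}\star P_{w_2w_3}\star P_{w_3w_4}$ from there. By (1), every exit of an operand that lies in $F(Y)$ belongs to $U$, so the execution never stops. By (B), it does not restart on $P_{w_3w_4}$. Its last piece is the required path. ∎

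### C.2 Free Sets

Call a row *global* if, for some $Y$ with $|Y|\ge c-b-5$, it has no exit in $F(Y)$ and some path ending in $F(Y)$ survives it. The row that solves $M$ is global. By $(*)$, initial rows are not. Call the rows before the first global row *early*.

Let $i,j\notin Y$ be distinct and let $w\in Y$. We use two notions.

- A row is *$(i,j,w,Y)$-open* if it has no exit in $F(Y)$ and some suffix of $P_{ij}\star P_{jw}$ survives it.
- The set $Y$ is *free* for a row *via* $(i,j)$ if the source of the row lies on $P_{ij}$ and the row is $(i,j,w,Y)$-open for every $w\in Y$.

Subsets of free sets are free.

**Lemma 6.** Let $|Y|\ge b+4$, and suppose that some early row is $(i,j,w,Y)$-open. Let $R$ be the first such row. Then the source of $R$ does not lie on $P_{ij}$, and $Y\setminus\{w\}$ is free for $R$ via $(j,w)$.

*Proof.* By $(*)$, $R$ is the result of a step. Let $U$ and $J$ belong to this step. Suppose that $U\cap F(Y)=\emptyset$, and execute the step along the surviving suffix of $P_{ij}\star P_{jw}$. By Lemma 5(1), the last current row is $(i,j,w,Y)$-open, which contradicts the choice of $R$. So Lemma 5(2) applies and provides $w_1,\dots,w_4$ and $r$.

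Suppose that the source $u$ of $R$ lies on $P_{ij}$. Set

$$Y'=[c]\setminus\big(J\cup\{i,j,w_1,w_2,w_3\}\big).$$

An exit $x\in F(Y')$ of $R_r$ would lie outside $U$ by (B), so $(u,r,x)$ would be a product. Since $r$ lies on $P_{w_1w_2}$ or on $P_{w_2w_3}$, this would violate (C). Thus $R_r$ has no exit in $F(Y')$. A path ending in $s_{w_4}\in F(Y')$ survives $R_r$, and $|Y'|\ge c-b-5$. So $R_r$ is global. This is impossible, because it precedes the early row $R$.

Hence $u$ is not on $P_{ij}$, and the surviving suffix is a suffix of $P_{jw}$. For each $w'\in Y\setminus\{w\}$, its extension by $P_{ww'}$ also survives, because $R$ has no exit in $F(Y)$. So $Y\setminus\{w\}$ is free for $R$ via $(j,w)$. ∎

### C.3 Counting

*Proof (of Theorem 2).* We first find a large free set. Consider the step that creates the first global row. Let $U$ and $J$ belong to this step, and let $Y_0$ be the index set that makes its result global. If $U\cap F(Y_0)$ were empty, then by Lemma 5(1) the last current row on the surviving path would already be global. So Lemma 5(2) applies to $Y_0$ and provides $w_1,\dots,w_4$ and $r$.

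Let $Y_1=Y_0\setminus(J\cup\{w_1,w_2\})$. Then $|Y_1|\ge c-2b-7\ge b+4$. By (1) and (B), the early row $R_r$ has no exit in $F(Y_1)$, so it is $(w_1,w_2,w_3,Y_1)$-open. By Lemma 6, the set $Y^*=Y_1\setminus\{w_3\}$ is free for an early row.

We have $|Y^*|\ge c-2b-8\ge2(b+3)$. So at least $2^{c-2b-9}$ sets $Y\subseteq Y^*$ satisfy $|Y|\ge b+3$. Assign to each of them the first row $R$ for which it is free, together with a pair $(i,j)$ via which it is free. This row is early, and by $(*)$ it is the result of a step.

We claim that $Y$ is a *maximal* free set for $R$ via $(i,j)$. Otherwise some larger set $Y\cup\{w\}$ is free as well. Then $R$ is $(i,j,w,Y\cup\{w\})$-open and its source lies on $P_{ij}$. By Lemma 6, the first row that is open in this sense is not $R$, and $Y$ is free for it. This contradicts the choice of $R$.

Now fix $R$, $i$ and $j$, with the source of $R$ on $P_{ij}$. Form a graph on those $w\in[c]\setminus\{i,j\}$ for which a suffix of $P_{ij}\star P_{jw}$ survives $R$. Join $w$ and $w'$ if $R$ has an exit on $P_{ww'}$ or $P_{w'w}$. The free sets for $R$ via $(i,j)$ are exactly the independent sets of this graph. By the theorem of Moon and Moser [16], a graph on at most $c$ vertices has at most $3^{c/3}$ maximal independent sets. Therefore

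$$2^{c-2b-9}\le n^3c^2\,3^{c/3}.$$

Since $1-\frac13\log_23>0.47$, taking logarithms gives

$$56\lambda<0.47c<2b+9+3\lambda+2\log_2c\le50\lambda,$$

a contradiction. ∎

## D Proofs of Results of Sec. 5

We use the standard description of state elimination. After some states have been eliminated, there is a transition between two remaining states exactly if $M$ has a nontrivial path between them whose inner states have all been eliminated.

*Proof (of Theorem 3).*

**The order.** We build a tree of connected subsets of $K$, with root $K$. For a node $H$, let $X_H$ be the set given by Lemma 1(1) for $V=H$, and let $x_H=|X_H|\ge1$. The children of $H$ are the components of $G[H\setminus X_H]$. The tree has $L\le\lambda+1$ levels, and the nodes of one level are disjoint. Eliminate the sets $X_H\setminus\{a\}$ in post-order.

Let $N(H)$ be the set of neighbours of $H$ in $K\setminus H$. It is covered by the sets $X_{H'}$ of the proper ancestors $H'$ of $H$. When a state of $X_H$ is eliminated, each of its predecessors and successors lies in $X_H\cup N(H)\cup\{a\}$ or is absorbing. So the time of this order is

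$$O\Big(\sum_Hx_H\,(x_H+|N(H)|+3)^2\Big)=O\Big(\sum_H\big(x_H^3+|N(H)|^3\big)\Big).$$

By convexity,

$$|N(H)|^3\le L^2\sum_{H'}x_{H'}^2\,|N(H)\cap X_{H'}|.$$

Each state lies in $N(H)$ for at most $\Delta L$ nodes $H$. Hence the time of the order is

$$O\Big(\Delta\lambda^3\sum_Hx_H^3\Big). \tag{3}$$

**Part 1.** Consider a program that solves $M$ in time $\tau$, with the family $\mathcal A$ from Definition 5. If it has more than $n^3$ steps, then we are done, because every elimination order takes time $O(n^3)$. So assume that it has at most $n^3$ steps.

We first show that $\tau\ge n/4$. Suppose that some $v\in K\setminus\{a\}$ lies in the set $U$ of no step. Then no nontrivial path ending in $v$ survives any row. This holds for initial rows. It passes from the operands of a step to its result, since the last piece of such a path is again nontrivial. But a path from $a$ to $v$ survives the row that solves $M$, a contradiction. Thus $\mathcal A$ covers $K\setminus\{a\}$, and $\tau\ge|K|-1\ge n/4$.

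Let $h_H=\varepsilon x_H/\lambda^3$. The set $X_H$ is well-linked in $H$. So if $h_H\ge1$, then by Theorem 2 either some $A\in\mathcal A$ has $|A\cap H|>h_H$, or at least $h_H^3$ products lie in $H^3$. The nodes of one level are disjoint, so $\sum_H|A\cap H|^3\le|A|^3$ on each level. It follows that $\sum_Hh_H^3\le\tau+n\le5\tau$ on each level.

Summing over the levels gives $\sum_Hx_H^3=O(\lambda^{10}\tau)$. Together with (3), this proves part 1.

**Part 2.** Let $m$ be the number of transitions of $M_0$, and let $k=\max_Hx_H$. While $X_H$ is being eliminated, every remaining neighbour of an eliminated state is $a$, or is absorbing, or lies in $X_{H'}$ for a node $H'$ on the path from the root to $H$. All new transitions join such states. So the memory of the order is at most $m+(Lk+3)^2$.

Every in-place run has memory at least $m$. If $k<48\lambda$, this already proves the claim. Otherwise, by Theorem 1, a run that solves $M$ either has a step of size more than $k/(48\lambda)$ or reaches more than $k^2/(768\lambda)$ transitions. In both cases its memory is $\Omega(k^2/\lambda^2)$, and the claim follows. ∎

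*Proof (of Theorem 4).*

**The DTMC.** Let $q\ge2$ be even, and set $r=q^2$ and $t=q^3$. There are *cells* $(i,j)$, with *class* $i\in[r]$ and *column* $j\in[t]$. Each class also has $q$ *hubs*. The cells of one column are pairwise adjacent, and each cell is adjacent to the hubs of its class. Adjacent states have transitions in both directions. One hub is the initial state, and it also leads to two absorbing states. There are $q^3$ hubs, and $n=\Theta(q^5)$.

**Upper bound.** Treat the columns in turn. Abstracting over a column takes $r$ steps with $rq$ products each, and one local system charged at $r^3=q^6$. Afterwards each cell of the column has $q$ predecessors and $q^3$ exits. Eliminating these cells takes work $r\cdot q\cdot q^3=q^6$. All columns together take time $O(q^9)$, and so does the final elimination of the hubs. This is $O(n^{9/5})$.

**Lower bound.** Fix an elimination order. Eliminating a state with $d$ other non-absorbing neighbours takes work at least $d^2$. Call the elimination of a cell *late* if at least $r/2$ cells of its column have already been eliminated. Call a class *spent* once one of its hubs and at least $t/2$ of its cells have been eliminated. Consider the eliminations up to and including the one that first makes a class spent.

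Take a late elimination among them, of a cell $v$. Let $i$ be the class of an already eliminated cell in the column of $v$. If no hub of class $i$ has been eliminated, then all $q$ of these hubs are neighbours of $v$. Otherwise, more than $t/2\ge q$ cells of class $i$ remain, and all of them are neighbours of $v$. So $v$ has at least $rq/2$ neighbours, and its elimination takes work at least $q^6/4$.

If there are at least $tr/8$ such late eliminations, then the work is $\Omega(q^{11})$.

Otherwise, take $t/2$ columns whose cell in the spent class has been eliminated. Each column has at most $r/2$ eliminations that are not late. So these columns still contain at least $(t/2)(r/2)-tr/8=q^5/8$ cells. These cells are pairwise adjacent, through the eliminated cells and an eliminated hub of the spent class. Eliminating a clique of this size takes work $\Omega(q^{15})$.

In both cases the work is $\Omega(q^{11})=\Omega(n^{11/5})$. ∎
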